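# How Large Is the Multi-Head Advantage? Sharp Thresholds for Relational Graph Recognition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much capacity the key–query channel of self-attention gains when a fixed budget is split among many heads. The setting is Adler's Relational Graph Recognition with max-over-heads aggregation, on $m$ disjoint relations with random unit embeddings. For arbitrary real weights and heads of at least polylogarithmic width, we prove a sharp threshold $D_K=c^*\,m\ln m/d_{\text{model}}$ for the total key dimension, with $c^*$ an explicit function of the number of heads. This covers every budget $D_K\le d_{\text{model}}$, and every larger budget whose heads have width $o(d_{\text{model}})$. At the standard budget $D_K=d_{\text{model}}$, the best such split stores asymptotically **about 6.23 times** as many relations as one head. A factor of 4 comes from making the heads narrow. The rest comes from the freedom to choose which head stores which relation. Once the heads are narrow, polynomially many heads raise capacity if this choice is free, and lower it if the choice is made in advance.

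## 1 Introduction

A self-attention layer decides where each token looks by comparing queries with keys, and it usually does so with many narrow heads. Adler [1] proposed a capacity explanation for this design. With $m$ single-target relations superposed in $d_{\text{model}}$ dimensions, his construction needs total key dimension $O(m\log m/d_{\text{model}})$ if it uses $m/d_{\text{model}}$ heads. With one head it needs a factor $m/d_{\text{model}}$ more. Each head serves a block of relations fixed in advance, and smaller blocks interfere less.

As [1] notes, this compares two instances of one template. We ask what remains when both sides are optimized: *by what factor do $h$ heads beat one, and what produces that factor?* At budgets $D_K\le d_{\text{model}}$ the factor turns out to be bounded for all the head widths we study. Answering the question therefore requires exact leading constants.

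**Task.** In Relational Graph Recognition (RGR), a layer with $h$ heads of width $d_k$ must decide which ordered pairs of items are edges of a directed graph. Its budget is $D_K=h\,d_k$. We take the graph to consist of $m$ disjoint edges, that is, a bijection from a source vocabulary to a target vocabulary. No query has two targets, so heads cannot help by attending to several places at once.

**Routing question.** Every solution assigns each edge to a head that accepts it. We call this assignment the *routing*. To measure its value, we let each edge choose among $f$ of the $h$ heads. Thus $f=1$ is the fixed routing of [1], and $f=h$ is unrestricted RGR.

### Summary of Results

**A sharp threshold.** Let $h=m^{\theta+o(1)}$ and $f=m^{\varphi+o(1)}$. The critical value of $D_Kd_{\text{model}}/(m\ln m)$ is
$$c^*=\frac{2(1+\theta)}{\Lambda},$$
where $\Lambda$ is an explicit spectral quantity. It is at most 4 when $\varphi=0$. When $\varphi>0$ and the heads are narrow, it exceeds 4 and is set by the large deviations of the top singular values of a Gaussian matrix (Sec. 3).

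**Optimal constructions.** Above $c^*$ a solution exists with high probability. To find the routing, we plant a low-rank pattern in every block and show that the planted embeddings are uniformly close to independent ones. When $h\to\infty$, the upper bound extends to all loop-free graphs of bounded degree (Sec. 4).

**A choice-based rationale for many heads.** For narrow heads, $c^*$ increases with $\theta$ under fixed routing and decreases with $\theta$ under free routing. If $D_K=o(d_{\text{model}})$, routing accounts for the entire leading-order advantage (Sec. 5).

**A matching lower bound.** Below $c^*$, with high probability no weights work. We assume no margin, norm bound or limit on precision (Sec. 6).

## 2 Related Work

The model and the scale $m\log m/d_{\text{model}}$ are due to Adler [1]. His bounds have unspecified constants, and his lower bounds assume either bounded precision or a margin.

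Closest to our results is the recent work on linear associative memory, which corresponds to one head with top-1 decoding. Nichani, Lee and Bietti [2] showed that capacity tracks the parameter count up to logarithms. Barnfield et al. [3] proved the sharp threshold $d^2=2m\ln m$ for a full $d\times d$ matrix. For rank proportional to $d$, Giorlandino, Goldt and Maillard [4] found the threshold and proved achievability, and Lee, Iman and Ahn [5] proved the converse. Our constants for $h=1$ agree with theirs.

We borrow three devices from these papers: repair on reserved coordinates [3], rank truncation of a sum of outer products [4, 5], and conditioning on leading singular directions [5]. In [5] a memory may select a constant fraction of the facts, and the selection does not affect the leading order. Here a head selects a polynomially small fraction, and the selection changes the threshold.

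Other comparisons of head counts concern memorization of contexts [6], approximation by low-rank heads [7], and Boolean functions [8]. The idea that a choice of internal representation adds capacity is classical in the statistical physics of multilayer networks [9]. A related balance between label entropy and signal strength governs the detection of planted Gaussian clusters [10].

Our existence proof is a form of quiet planting [11, 12]. Its overlap estimate follows the Bayesian proof of the spread lemma [13], and its Brownian coupling is of the kind used for transport inequalities [14]. Lemma A.2 proves the versions we need of known results on spiked matrices [15] and spherical integrals [16].

## 3 Modeling Heads and Routing

Write $d=d_{\text{model}}$, $r=d_k$, $L=\ln m$ and $B=m/h$.

**Embeddings and heads.** The graph $G=(\mathcal V,E)$ has $m$ edges $(u_i,v_i)$ with $2m$ distinct endpoints. Isolated items are allowed, provided $|\mathcal V|=O(m)$. As in [1], item $v$ has embedding $\mathbf x_v=z_v/|z_v|$, where the $z_v$ are independent $N(0,I_d)$ vectors.

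Head $k$ is a real matrix $A_k=W_Q^{(k)}W_K^{(k)\top}$ of rank at most $r$. It *accepts* the ordered pair $(u,v)$ if $\mathbf x_u^\top A_k\mathbf x_v>\tau$. The layer *recognizes* $G$ if the pairs accepted by at least one head are exactly the edges. It is then correct on every context. The weights and $\tau$ may depend on all the embeddings.

**Routing freedom.** Let $f$ divide $h$. Before drawing the embeddings, split the heads into $h/f$ groups of size $f$, and split the edges among these groups as evenly as possible. A solution has *routing freedom $f$* if every edge is accepted by a head of its own group.

**Scaling.** Throughout, $m\to\infty$ and
$$L^{20}\le r\le d,\qquad \frac rd\to\kappa,\qquad \frac{\ln h}{L}\to\theta,\qquad \frac{\ln f}{L}\to\varphi,\qquad \frac{D_Kd}{mL}\to c\in(0,\infty).\tag{1}$$
Hence $rd=(c+o(1))BL$ and $d/B=O(L/r)$. In particular $d,h\le m$ for large $m$. We call the heads *narrow* if $\kappa=0$.

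**The threshold.** Let $\Lambda_0(\kappa)$ be the mean of $\sigma^2$ over the top $\kappa$-fraction of the quarter-circle law $\pi^{-1}\sqrt{4-\sigma^2}\,d\sigma$ on $[0,2]$. In parametric form,
$$\kappa=\frac{\alpha-\sin\alpha}{\pi},\qquad \Lambda_0(\kappa)=\frac{\alpha-\sin\alpha\cos\alpha}{\alpha-\sin\alpha},\qquad 0<\alpha\le\pi .$$
It decreases from $\Lambda_0(0)=4$ to $\Lambda_0(1)=1$. Next, put
$$\mathcal I(x)=\tfrac12\int_4^x\sqrt{1-4/u}\,du\quad(x\ge4),\qquad J(t)=\frac t2-\ln t-\frac1{2t}\quad(t\ge1),$$
and set both functions to zero for smaller arguments. Both are convex, and $\mathcal I(t+2+1/t)=J(t)$ for $t\ge1$. Also $0\le\mathcal I'<1/2$, and $\mathcal I(x)/x$ increases strictly from $0$ to $1/2$ on $[4,\infty)$. Define
$$c^*=\frac{2(1+\theta)}{\Lambda},\qquad
\Lambda=\begin{cases}\Lambda_0(\kappa)&\text{if }\varphi=0,\\[4pt] \text{the root of }\ \dfrac{\mathcal I(\Lambda)}{\Lambda}=\dfrac{\varphi}{2(1+\theta)}&\text{if }\varphi>0.\end{cases}\tag{2}$$
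For $\varphi>0$ it follows that
$$c^*-c\quad\text{has the same sign as}\quad c\,\mathcal I\big(2(1+\theta)/c\big)-\varphi.\tag{3}$$

**Notation.** We write $\|M\|$ for the operator norm and $\langle A,M\rangle=\operatorname{tr}A^\top M$. The sum of the $r$ largest squared singular values of $M$ is $\|M\|_{(r)}^2$. Thus $\langle A,M\rangle\le\|A\|_F\|M\|_{(r)}$ whenever $A$ has rank at most $r$. "With high probability" (w.h.p.) means probability $1-o(1)$, and "with overwhelming probability" (w.o.p.) means probability $1-m^{-\omega(1)}$.

## 4 Constructions for RGR

**Construction I: routing chosen blindly.** Assign edges to heads at random. Each head adds up the outer products of its edges and keeps the top $r$ singular directions. At unit Frobenius norm, applied to the vectors $z_v$, its scores are nearly standard Gaussian, except that its own edges are shifted up by $\sqrt{c\Lambda_0(\kappa)L}$. A threshold slightly above $\sqrt{2\ln(mh)}$ leaves $o(B)$ errors per head. These can be repaired with a small fraction of the budget.

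**Construction II: routing chosen to fit the embeddings.** A head has about $f^B$ possible blocks, and rare blocks have unusually large top singular values. We need to cover almost all edges by disjoint blocks of this kind. To do so we reverse the order of choices: first draw the blocks, then generate embeddings that favor them, and finally restore the correct law of the embeddings.

The following procedure contains both constructions. With $\beta=0$ it is Construction I. Step 4 is then vacuous, and the procedure runs in polynomial time on given embeddings.

> **Algorithm 1: Joint generation of embeddings and heads**
>
> **Parameters:** $\beta\ge0$ and $\lambda=\beta\sqrt{rd/B}$. Draw the non-source vectors $z_v$, and write $y_i=z_{v_i}$.
>
> 1. **Blocks.** Independently, leave each edge unlabeled with probability $L^{-4}$. Otherwise label it with a uniform head of its group. Let $S_k$ be the set of edges labeled $k$.
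> 2. **Planting.** Draw independent uniform $d\times r$ orthonormal frames $U_k,V_k$, and put $\Theta_k=U_kV_k^\top/\sqrt r$. Let $\mu_i=\lambda\Theta_ky_i$ for $i\in S_k$, and $\mu_i=0$ for unlabeled $i$. Set $x_i^*=g_i+\mu_i$, with independent $g_i\sim N(0,I_d)$.
> 3. **Heads.** Put
> $$\Gamma_k=\Big(\sum_{i\in S_k}g_iy_i^\top\Big)\Big(\sum_{i\in S_k}y_iy_i^\top\Big)^{-1/2},\qquad Q_k=\frac{\Gamma_k}{\sqrt d}+\beta U_kV_k^\top .$$
> Let $A_k$ be the best rank-$r$ approximation of $Q_k$, scaled to unit Frobenius norm.
> 4. **Restoring independence.** Move each $x_i^*$ by $o(\sqrt L)$ to obtain source vectors $z_{u_i}$ such that all the $z_v$ are independent standard Gaussians (Lemma B.2).
> 5. **Repair.** Correct the remaining errors on reserved coordinates (App. B.3).

**Theorem 4.1 (Recognition above the threshold).** *Assume (1), with $\kappa=0$ or $\varphi=0$. If $c>c^*$, then w.h.p. $G$ is recognized by $h$ heads of width $r$ with routing freedom $f$ and some $\tau>0$.*

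The proof is in Appendix B.

**Consequence.** Suppose $f=h\to\infty$. Then Theorem 4.1 holds for every loop-free directed graph with $m$ edges, $O(m)$ items and bounded total degree $\Delta$. This includes all permutation graphs without fixed points.

To see this, color the edges greedily with $2\Delta$ colors so that each class consists of disjoint edges. Swap colors along alternating paths until the class sizes differ by at most one. Give each class $\lfloor h/(2\Delta)\rfloor$ heads, which preserves the limits in (1). Apply the theorem to each class and rescale to a common $\tau$.

## 5 The power of choosing a head

Theorem 4.1 and the matching Theorem 6.1 separate three effects of adding heads.

- **Width.** A narrower head uses only the strongest singular directions of its block. This raises $\Lambda$ from 1 toward 4.
- **False positives.** Every head scores all pairs but can correct only about $m/h$ of them. This costs the factor $1+\theta$.
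- **Choice.** Selecting the blocks raises $\Lambda$ above 4.

**Narrow heads with fixed routing.** Here $\varphi=0$, so
$$c^*_{\text{fixed}}=\frac{1+\theta}{2}.$$
Splitting into smaller predetermined blocks gains nothing at leading order, and it loses when $\theta>0$.

**Narrow heads with free routing.** Here $\varphi=\theta$, and (2) gives $2/c^*=\Lambda-2\mathcal I(\Lambda)$. Substituting $\Lambda=t+2+1/t$ yields
$$c^*_{\text{free}}=\frac1{1+1/t+\ln t},\qquad\text{where } t\ge1\text{ solves }\ \frac{(t+1)^2}{t}=2(1+\theta)\Big(1+\frac1t+\ln t\Big).$$
This decreases strictly in $\theta$. It equals $1/2$ at $\theta=0$ and about $0.321$ at $\theta=1/2$, and it tends to about $0.279$ as $\theta\to1$.

**The standard budget.** Let $D_K=d$, so that $r/d=1/h$ and $d=m^{1/2+o(1)}$. Either $h$ is bounded and $\varphi=0$, or $h\to\infty$ and $\kappa=0$. So the theorems cover every split allowed by (1). One head has threshold $m\ln m=d^2/2$, and $h$ heads multiply this capacity by $2/c^*$:

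| Heads $h$ | 1 | 2 | 4 | 8 | $d^{o(1)}$, unbounded | $d^{1/2}$ | $d^{1-o(1)}$ |
|---|---|---|---|---|---|---|---|
| Fixed routing | 1 | 1.79 | 2.49 | 3.01 | 4 | 3.20 | 2.67 |
| Free routing | 1 | 1.79 | 2.49 | 3.01 | 4 | 5.51 | **6.23** |

The largest gain is $2(1+1/t+\ln t)\approx6.226$, where $t\approx7.200$ solves $t-1-2/t=3\ln t$.

**Smaller budgets.** If $D_K=o(d)$, a single head is already narrow and has $c^*=1/2$. No fixed routing improves this constant. Free routing improves it by a factor of up to about $1.556$, since here $\theta\le1/2$.

## 6 Lower Bounds for Arbitrary Real Weights

**Warm-up: a heuristic count.** Suppose a head's scores behave like standard Gaussians. It cannot suppress many more than $B$ of its $m^2$ scores, so its threshold is at least about $\sqrt{2\ln(mh)}$. If it accepts a block $S$ of $B$ edges, the nearly Gaussian matrix $B^{-1/2}\sum_{i\in S}z_{u_i}z_{v_i}^\top$ must have $\|\cdot\|_{(r)}^2\ge2B\ln(mh)$. Each of the roughly $f^B$ blocks achieves this with probability about $\exp(-rd\,\mathcal I(2(1+\theta)/c))$. Comparing exponents gives (3).

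A real head may instead have a few huge singular values that filter the pairs before the rest of the matrix acts. Such a filter removes distractors, but it also leaves fewer edges to choose from. The proof shows that this trade never improves the constant.

**Theorem 6.1 (Failure below the threshold).** *Assume (1). If $c<c^*$, then w.h.p. no $h$ heads of width $r$ recognize $G$ with routing freedom $f$.*

Call a matrix $F$ *flat* if $\|F\|_F=1$ and $\|F\|\le L^{-6}$.

**Lemma 6.2 (Distractors survive).** *Fix a flat $F$ and a set $H\subseteq[m]^2$ with $|H|\ge mB/(13L)$. Let $x_i,y_j$ be independent standard Gaussian vectors. With probability at least $1-e^{-BL^3/2}$,*
$$\max_{(i,j)\in H}x_i^\top Fy_j\ge\sqrt{2\ln(|H|/B)}-o(\sqrt L),$$
*where the error term is uniform in $F$ and $H$.*

*Proof.* Put $n_0=\lceil BL^3\rceil$ and $p=2n_0/|H|=O(L^4/m)$. Choose $s$ with $\Pr(N(0,1)>s)=p$, so that $s=\sqrt{2\ln(|H|/B)}-o(\sqrt L)$. Call a pair of $H$ *high* if its score exceeds $s$.

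By the Hanson–Wright inequality, with probability $1-O(m^{-5})$ the Gram matrices of $(Fy_j)_j$ and $(F^\top x_i)_i$ are entrywise within $\zeta=O(L^{-11/2})$ of the identity. Given such $y$'s, each pair of $H$ is high with probability $(1+o(1))p$, and different rows are independent. By a Chernoff bound and symmetry, with probability $1-O(m^{-5})$ every row and column has at most $L^5$ high pairs.

Given such $y$'s, the number of high pairs has mean $(2+o(1))n_0$. Its conditional variance is on average at most the expected sum of the squared row counts, which is $O(L^5n_0)=o(n_0^2)$. So with probability at least $1/2$, the Gram bounds hold and there is a set $T$ of $n_0$ high pairs with all degrees at most $L^5$.

At such a configuration consider $\Phi=\sum_{(i,j)\in T}x_i^\top Fy_j$. Its squared gradient is at most $2n_0(1+L^5\zeta)\le4n_0$. Its second-order term in a perturbation $\delta$ is at most $L^5\|F\|\,|\delta|^2\le|\delta|^2$ in absolute value. A perturbation with $|\delta|\le\sqrt{n_0}$ therefore changes $\Phi$ by at most $3n_0$, and leaves some score at least $s-3$. By Gaussian isoperimetry, the $\sqrt{n_0}$-neighborhood of a set of measure at least $1/2$ has measure at least $1-e^{-n_0/2}$. ∎

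Number the edges of the first group $1,\dots,n$, where $|n-fB|<1$. Put $N_0=\lceil B/L\rceil$. For a real function $t$ of two unit vectors, write $t_{ij}=t(\mathbf x_{u_i},\mathbf x_{v_j})$, and for $N_0\le N\le n$ define
$$t^{(N)}=\min\Big\{s:\Pr(t_{11}\le s)\ge\frac N{6n}\Big\},\qquad H_N=\{(i,j)\in[m]^2:i\ne j,\ t_{ij}\le t^{(N)}\}.$$

**Lemma 6.3 (Simple filters do not favor edges).** *Fix a family of $e^{o(B/L)}$ measurable functions $t$. W.h.p., for every $t$ in the family and every $N_0\le N\le n$, fewer than $N$ indices $i\le n$ have $t_{ii}<t^{(N)}$, and $|H_N|\ge m^2N/(13n)$.*

*Proof.* The first count is binomial with mean at most $N/6$, so it reaches $N$ with probability at most $2^{-N}$. For the second, split the off-diagonal pairs into $m-1$ cyclic shifts, each consisting of $m$ independent pairs. Each shift contributes at least $mN/(12n)$ pairs, except with probability $e^{-N/48}$. Take a union bound. ∎

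*Proof of Theorem 6.1.* In any solution, some head $A$ accepts at least $\lfloor B\rfloor$ edges of the first group and rejects every pair $(u_i,v_j)$ with $i\ne j$. Rescale so that $\|A\|_F=1$, which forces $|\tau|\le1$. We show that w.h.p. no such head exists.

**Step 1: Splitting the spectrum.** Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, and let $a_q^2=\sum_{l>q}\sigma_l^2$. Take the first $q\ge0$ for which $a_q\le m^{-10}$ or $\sigma_{q+1}\le L^{-6}a_q$. Until then, each step multiplies $a_q^2$ by at most $1-L^{-12}$. Hence $q\le q_0=\lceil20L^{13}\rceil$.

Objects described by $O(q_0d)$ bounded parameters have nets of any fixed inverse-polynomial precision and size $e^{O(dL^{14})}=e^{o(B/L)}$. Lemma 6.3 applies to families indexed by such nets.

**Step 2: The remainder is not negligible.** Suppose $a_q\le m^{-10}$. Then $A$ is within $2m^{-10}$ in Frobenius norm of a matrix $A'$ in a fixed net of matrices of rank at most $q_0$. Apply Lemma 6.3 to $t(\mathbf x,\mathbf y)=-\mathbf x^\top A'\mathbf y$. Some rejected pair has $t_{ij}\le t^{(N_0)}$, and some accepted edge has $t_{ii}\ge t^{(\lfloor B\rfloor)}$. So the interval $[t^{(N_0)},t^{(\lfloor B\rfloor)}]$ has length at most $4m^{-10}$. By definition, it contains $t_{11}$ with probability at least $(\lfloor B\rfloor-N_0)/(6n)\ge1/m$.

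On the other hand, $\|A'\|\ge1/(2\sqrt d)$, and a coordinate of a uniform unit vector has density at most $\sqrt d$. Thus $|A'\mathbf y|\ge m^{-3}$ except with probability $4m^{-2}$. Given such a $\mathbf y$, the interval has probability at most $4m^{-7}\sqrt d$. This is a contradiction.

**Step 3: Rounding and conditioning.** We may now write
$$A=O_1\begin{pmatrix}D&0\\0&aF\end{pmatrix}O_2^\top .$$
Here $D$ is a $q\times q$ diagonal matrix, $m^{-10}\le a\le1$, and $F$ is flat of rank at most $r$. Each of $O_1,O_2$ is a product of at most $q$ reflections.

Round the unit normals of these reflections, and $D,a,\tau$, to precision $m^{-20}$, keeping $a\ge m^{-10}$. Call the rounded tuple $(q,O_1,O_2,D,a,\tau)$ a *filter*. There are $e^{o(B/L)}$ filters. Round $F$ to an $m^{-20}$-net of the flat matrices of rank at most $r$, which has size $e^{O(rdL)}=e^{O(BL^2)}$. The difference between any score and the threshold changes by at most $m^{-18}$. From now on we use the rounded values.

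For a fixed filter write
$$O_1^\top\mathbf x_{u_i}=(\xi_i,\rho_i\hat x_i),\qquad O_2^\top\mathbf x_{v_j}=(\xi'_j,\rho'_j\hat y_j),$$
with $\xi_i,\xi_j'\in\mathbb R^q$, scalars $\rho_i,\rho_j'>0$ and unit vectors $\hat x_i,\hat y_j$. Define
$$t_{ij}=\frac{d\,(\tau+m^{-18}-\xi_i^\top D\xi'_j)}{a\rho_i\rho'_j}.$$
The head's decisions imply
$$d\,\hat x_i^\top F\hat y_j\le t_{ij}\quad(i\ne j),\qquad d\,\hat x_i^\top F\hat y_i\ge t_{ii}-1\quad(i\text{ accepted},\ \rho_i\rho'_i\ge\tfrac12).\tag{4}$$
Apply Lemma 6.3 to the functions $t$ and $\rho\rho'$ of all filters. Since $q=o(d)$, we have $\Pr(\rho_1\rho_1'<1/2)\le m^{-2}$. So fewer than $N_0$ edges of the group have $\rho_i\rho_i'<1/2$.

Multiply the $\hat x_i,\hat y_j$ by independent auxiliary $\chi_{d-q}$ radii to obtain vectors $x_i,y_j$. Use one family of radii for each $q$. W.h.p. all radii are $(1+o(1))\sqrt d$. Conditional on the $\xi$'s and $\xi'$'s, every $t_{ij}$ is fixed, and the $x_i,y_j$ are independent standard Gaussians.

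**Step 4: The scores that accepted edges need.** Renumber the group so that $t_{11}\le\dots\le t_{nn}$, breaking ties by index. Put
$$w_N^2=2\ln(mh/f)+2\ln\max(1,N/B).$$
All $w_N$ are of order $\sqrt L$. For $N\ge N_0$, Lemma 6.3 gives $|H_N|\ge mB/(13L)$ and $2\ln(|H_N|/B)\ge w_N^2-O(\ln L)$.

Apply Lemma 6.2 conditionally, with a union bound over filters, net points $F$ and $N$. W.h.p. every $H_N$ contains a pair with $x_i^\top Fy_j\ge(1-o(1))w_N$. By (4),
$$t_{NN}\ge t^{(N)}\ge t_{ij}\ge(1-o(1))w_N .$$
Discard the accepted edges with $N<N_0$ or $\rho_N\rho_N'<1/2$. Using (4) again, we obtain a set $S\subseteq[n]$ of exactly $b=\lfloor B\rfloor-2N_0$ positions such that
$$x_N^\top Fy_N\ge(1-o(1))w_N\qquad(N\in S).\tag{5}$$

**Step 5: Eliminating $F$.** Put $W^2=\sum_{N\in S}w_N^2$ and $\Sigma=W^{-2}\sum_{N\in S}w_N^2y_Ny_N^\top$. Define $\Gamma_S$ by
$$W^{-1}\sum_{N\in S}w_Nx_Ny_N^\top=\Gamma_S\Sigma^{1/2}.$$
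For a fixed filter and a fixed $S$, conditioning on the $y$'s shows that $\Gamma_S$ has independent standard Gaussian entries.

As a function of the $y$'s, $\|F\Sigma^{1/2}\|_F$ has mean at most 1 and Lipschitz constant $O(L^{-6}B^{-1/2})$. It exceeds $1+1/L$ with probability $e^{-\Omega(BL^{10})}$. W.h.p. this happens for no filter, net point $F$ and set $S$. Summing (5) with weights $w_N/W$ then gives
$$(1-o(1))W\le\langle F\Sigma^{1/2},\Gamma_S\rangle\le(1+1/L)\,\|\Gamma_S\|_{(r)}.$$
So there are a filter and a set $S$ with
$$\|\Gamma_S\|_{(r)}^2\ge(1-o(1))W^2.\tag{6}$$
This event no longer involves $F$.

**Step 6: Counting blocks.** Write $\ell(S)=\sum_{N\in S}\ln\max(1,N/B)=\psi BL$, where $0\le\psi\le\varphi+o(1)$. Then
$$\frac{W^2}{rd}=\frac{2(1+\theta-\varphi+\psi)}{c}+o(1).$$
We claim that, for a fixed filter and set $S$, (6) has probability at most $e^{-\ell(S)-\Omega(BL)}$. We may enlarge $\Gamma_S$ to a $d\times d$ Gaussian matrix, since this only increases its norm.

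If $\varphi=0$, then $\ell(S)=o(BL)$ and $2(1+\theta)/c>\Lambda_0(\kappa)$. The claim follows from (7) below and Gaussian concentration.

If $\varphi>0$, Lemma A.1 bounds $e^{\ell(S)}$ times the probability by
$$\exp\Big(-BL\Big[c\,\mathcal I\Big(\frac{2(1+\theta-\varphi+\psi)}c\Big)-\psi-o(1)\Big]\Big).$$
Because $\mathcal I'\le1/2$, the main term in the bracket is nonincreasing in $\psi$. At $\psi=\varphi$ it is positive by (3). This proves the claim.

Finally,
$$\sum_{|S|=b}e^{-\ell(S)}\le\frac1{b!}\Big(\sum_{N\le n}\min(1,B/N)\Big)^b\le\frac{(3BL)^b}{b!}=e^{O(B\ln L)}.$$
A union bound over sets $S$ and filters shows that w.h.p. (6) never occurs. ∎

## 7 Limitations

The results are asymptotic, and they concern a fixed graph with random embeddings. We have not optimized the condition $d_k\ge\ln^{20}m$. We make no claim about narrower heads, including the logarithmic widths used in [1], and such heads may have different thresholds.

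The lower bound is proved for disjoint edges. For graphs in which an item is both a source and a target, we give only the upper bound of Section 4. When $\kappa>0$ and $\varphi>0$, which requires $D_K\gg d_{\text{model}}$, we do not match the lower bound. We also do not analyze summed softmax heads.

Construction II proves existence only. We do not know how much of its gain can be reached by gradient descent or by any polynomial-time algorithm.

## A Random Matrix Estimates

We use Gaussian concentration, the Hanson–Wright inequality and standard net bounds freely [17]. We also use the standard fact that, for an $n\times d$ standard Gaussian matrix $Y$, we have $\|(Y^\top Y)^{1/2}-\sqrt n\,I\|\le\sqrt d+s$ except with probability $2e^{-s^2/2}$.

In this appendix, $\Gamma$ is a $d\times d$ standard Gaussian matrix. The quarter-circle law and $\|\Gamma\|/\sqrt d\to2$ give
$$\|\Gamma\|_{(r)}^2/(rd)\to\Lambda_0(\kappa)\quad\text{in probability.}\tag{7}$$

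A 1-Lipschitz function of a uniform $O\in SO(d)$ deviates from its mean by $s$ with probability at most $2e^{-c_0ds^2}$, for an absolute constant $c_0>0$ [18]. Centered random vectors with this concentration satisfy the Hanson–Wright inequality at scale $d^{-1/2}$ [19]. Applying it to $(Oa/|a|,Ob/|b|)$ shows that for fixed $a,b,N$, w.o.p.
$$(Oa)^\top N(Ob)=\frac{\langle a,b\rangle\operatorname{tr}N}{d}+O\Big(\frac{L^2|a||b|\,\|N\|_F}{d}\Big).\tag{8}$$

**Lemma A.1 (Upper tail of the top singular values).** *Uniformly for $r\le d$ and bounded $x$,*
$$\Pr\big(\|\Gamma\|_{(r)}^2\ge xrd\big)\le e^{-rd\,(\mathcal I(x)-o(1))}.$$

*Proof.* Let $\nu_1>\dots>\nu_d$ be the eigenvalues of $\Gamma^\top\Gamma$. The case $r=1$, namely $\Pr(\nu_1\ge xd)\le e^{-d(\mathcal I(x)-o(1))}$, is the known large deviation bound for the top Wishart eigenvalue [20, 21]. Combined with the Gaussian tail of $\|\Gamma\|$, it gives, for fixed $0\le\gamma<1/2$,
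$$\ln\mathbb Ee^{\gamma\nu_1}\le d\,\sup_y\big(\gamma y-\mathcal I(y)\big)+o(d).$$

The ordered eigenvalues have density proportional to $\prod_{i<j}(\nu_i-\nu_j)\prod_i\nu_i^{-1/2}e^{-\nu_i/2}$. The ordered cone is a lattice, and the mixed second derivatives of the log-density are nonnegative. So the FKG inequality applies: increasing functions are nonnegatively correlated [22].

Given $\nu_1,\dots,\nu_l$, the remaining eigenvalues have the density for size $d-l$, reweighted by the decreasing function $\prod_{i\le l<j}(\nu_i-\nu_j)_+$. Hence $\nu_{l+1}$ is conditionally dominated by the top eigenvalue for size $d-l$, and therefore by an independent copy of $\nu_1$. It follows that $\mathbb Ee^{\gamma(\nu_1+\dots+\nu_r)}\le(\mathbb Ee^{\gamma\nu_1})^r$.

Apply Markov's inequality with $\gamma=\mathcal I'(x)$. Uniformity in $x$ follows from monotonicity and the continuity of $\mathcal I$. ∎

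**Lemma A.2 (Planted spikes).** *Let $r=o(d)$, let $U,V$ be fixed $d\times r$ orthonormal frames, and let $Q=\Gamma/\sqrt d+bUV^\top$. The following hold w.h.p., uniformly for $b$ in a compact subset of $(0,\infty)$.*

*(i) If $b>1$ is fixed, then $\|Q\|_{(r)}^2=((b+1/b)^2+o(1))\,r$.*

*(ii) For independent uniform frames $U',V'$,*
$$\ln\mathbb E_{U',V'}\exp\big(bd\,\langle U'V'^\top,Q\rangle-b^2rd/2\big)\le(J(b^2)+o(1))\,rd.$$

*Proof.* Passing to subsequences, we may assume that $b$ converges. Both claims depend only on the singular values of $Q$, so we may take $U,V$ uniform and independent.

For a square matrix $M$, write $\bar M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$. With $W_\pm=2^{-1/2}\begin{pmatrix}U\\\pm V\end{pmatrix}$, we have
$$\bar Q=\bar\Gamma/\sqrt d+b\,(W_+W_+^\top-W_-W_-^\top).$$
Fix $s>1$, and put $z=s+1/s$ and $R=(z-\bar\Gamma/\sqrt d)^{-1}$. W.h.p. $R$ is positive definite and bounded, and its two diagonal blocks have normalized trace $1/s+o(1)$. Concentration on the sphere, with a net of $9^{2r}=e^{o(d)}$ directions, gives in operator norm
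$$W_+^\top RW_+=s^{-1}I+o(1),\qquad W_+^\top RW_-=o(1).$$

If $s>b$, then $bW_+^\top RW_+\prec I$. So $bW_+W_+^\top\prec R^{-1}$, and $\|Q\|<z$. If $s<b$, then
$$(RW_+)^\top(z-\bar Q)(RW_+)=(s^{-1}-bs^{-2})I+o(1)\prec0,$$
so $\sigma_r(Q)>z$. Letting $s\to b$ from both sides proves (i).

For (ii), take $s>\max(1,b)$, so that $\|Q\|\le z-\Omega(1)$. Let $\tilde U,\tilde V$ have independent $N(0,1/d)$ entries. A Gaussian integral, taken column by column, gives
$$\mathbb E\exp\Big(bd\langle\tilde U\tilde V^\top,Q\rangle-\frac{(bz-1)d}2\big(\|\tilde U\|_F^2+\|\tilde V\|_F^2\big)\Big)=b^{-rd}\det(z^2-Q^\top Q)^{-r/2}.$$
Write the polar decompositions $\tilde U=U'P_1$ and $\tilde V=V'P_2$. The frames are uniform and independent of $P_1,P_2$, and $\|P_i-I\|=o(1)$ w.h.p. Restricting to this event bounds the left side below by
$$e^{-(bz-1+o(1))rd}\ \mathbb E_{U',V'}\,e^{bd\langle U'V'^\top,Q\rangle}.$$

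A perturbation of rank $o(d)$ preserves the quarter-circle law, so $(2d)^{-1}\ln\det(z^2-Q^\top Q)\to\ln s+1/(2s^2)$. The left side of (ii), divided by $rd$, is therefore at most
$$b(s+1/s)-1-\ln(bs)-\frac1{2s^2}-\frac{b^2}2+o(1).$$
For $b<1$, the choice $s=1/b$ gives $0$. For $b\ge1$, letting $s\downarrow b$ gives $J(b^2)$. ∎

## B Further Details on the Constructions

We prove Theorem 4.1. Fix $\epsilon>0$ small enough that $(1-2\epsilon)^2c>c^*$. Reserve two sets of embedding coordinates, of sizes $d_1=\lfloor\epsilon d\rfloor$ and $r_1=\lfloor\epsilon r\rfloor$, and reserve width $r_1$ in each head.

Run Algorithm 1 with $d$ and $r$ both reduced by the factor $1-2\epsilon$. We keep the names $d,r,c$ for the reduced values. The limits $\kappa,\theta,\varphi$ are unchanged, $c>c^*$, and $r=\Omega(L^{20})$.

If $\varphi=0$, take $\beta=0$ and $\Lambda'=\Lambda_0(\kappa)$. If $\varphi>0$, then (3) and continuity give a $\beta>1$ such that $\Lambda'=(\beta+1/\beta)^2$ exceeds $2(1+\theta)/c$ and
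$$cJ(\beta^2)=c\,\mathcal I(\Lambda')<\varphi.\tag{9}$$
In both cases,
$$c\Lambda'>2(1+\theta).\tag{10}$$
W.o.p. every block has size $(1+o(1))B$, and every group has at most $2fB/L^4$ unlabeled edges. Let $Y$ denote the collection of non-source vectors.

### B.1 The planted embeddings are close to independent ones

There is nothing to prove here when $\beta=0$, so assume $\varphi>0$ and $\kappa=0$. For a set $T$ of edges and a pattern $\Theta'=U'V'^\top/\sqrt r$, define
$$\mathcal L_T(\Theta')=\exp\sum_{j\in T}\Big(\lambda\langle x_j^*,\Theta'y_j\rangle-\frac{\lambda^2}2|\Theta'y_j|^2\Big),\qquad \Sigma_T=\sum_{j\in T}y_jy_j^\top .$$
Let $Z_T$ be the average of $\mathcal L_T(\Theta')$ over uniform frames.

**Lemma B.1 (No large part of a block stands out).** *Fix $\gamma>0$ and a head $k$. With probability at least $1-e^{-L^4}$, we have $|S_k|\le(1+o(1))B$, and every $T\subseteq S_k$ satisfies:*

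*(a) $\|\Theta'(\Sigma_T^{1/2}-\sqrt{|T|}\,I)\|_F\le\sqrt B/L$ for every pattern $\Theta'$;*

*(b) if $|T|\ge\gamma B$, then $\ln Z_T\le(cJ(\beta^2)+o(1))\,|T|L$.*

*Proof.* The size bound is a Chernoff bound. Condition on the labels, so that there are at most $4^B$ sets $T$.

The left side of (a) is at most $r^{-1/2}\|\Sigma_T^{1/2}-\sqrt{|T|}\,I\|_{(r)}$. This has mean $O(\sqrt d)=o(\sqrt B/L)$. It is $r^{-1/2}$-Lipschitz in $(y_j)_{j\in T}$, because singular values are 1-Lipschitz from the Frobenius norm to $\ell_2$. So (a) fails for a given $T$ with probability $e^{-\Omega(rB/L^2)}$.

For (b), condition also on $\Theta_k$ and on a $Y$ satisfying (a). Write $\sum_{j\in T}g_jy_j^\top=\Gamma_T\Sigma_T^{1/2}$, where $\Gamma_T$ is standard Gaussian. With $N=\lambda\Theta_k\Sigma_T^{1/2}$ and $N'=\lambda\Theta'\Sigma_T^{1/2}$,
$$\ln\mathcal L_T(\Theta')=\langle N',\Gamma_T+N\rangle-\|N'\|_F^2/2.$$
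Put $b=\beta\sqrt{|T|/B}$. By (a), $N'$ differs from $b\sqrt d\,U'V'^\top$ by a matrix of rank at most $r$ and Frobenius norm $o(\sqrt{rd})$. The analogous statement holds for $N$. When $\|\Gamma_T\|\le3\sqrt d$, these errors change the exponent by $o(rd)$, uniformly in $\Theta'$.

Lemma A.2(ii) now bounds the median of $\ln Z_T$ by $(J(b^2)+o(1))rd$. Convexity and $J(0)=0$ give $J(b^2)\le(|T|/B)J(\beta^2)+o(1)$. Finally, $\ln Z_T$ is $O(\sqrt{rd})$-Lipschitz in $\Gamma_T$. It therefore exceeds its median by $rd/L^{1/4}$ with probability $e^{-\Omega(B\sqrt L)}$. A union bound over $T$ finishes the proof. ∎

**Lemma B.2 (Quiet planting).** *On an extension of the probability space there are independent standard Gaussian vectors $x_1,\dots,x_m$, independent of $Y$, such that $\max_i|x_i-x_i^*|=o(\sqrt L)$ w.h.p.*

*Proof.* We first show that $\mu_i$ cannot be estimated, even with extra information. Fix $\eta>0$ and an edge $i$. Reveal the label of $i$. If it has none, then $\mu_i=0$. Otherwise call the label $k$, and write $\Theta=\Theta_k$ and $S=S_k\setminus\{i\}$. Conditioning on this label multiplies failure probabilities by at most $2m$.

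Let $\mathcal F$ record this label, all $(S_l,\Theta_l)$ with $l\ne k$, and all planted source vectors and non-source vectors other than $x_i^*,y_i$. Let $\mathcal F^+$ also record $x_i^*,y_i$.

**Step 1: The pattern is hidden.** Let $P$ be the set of edges of the group, other than $i$, that lie in no $S_l$ with $l\ne k$. Given $P$, each of its edges belongs to $S$ independently with a probability $\rho\le L^4/f$.

Relative to the prior, the posterior of $(\Theta,S)$ given $\mathcal F$ has density $\mathcal L_{S'}(\Theta')/Z$ at $(\Theta',S')$. Here $Z$ is the prior average of $\mathcal L_{S'}(\Theta')$. It is the likelihood ratio of $(x_j^*)_{j\in P}$ against pure noise, so $\Pr(Z<e^{-B})\le e^{-B}$.

The contribution to $Z$ from $\langle\Theta,\Theta'\rangle\ge\eta$ is at most $Z_{\rm large}+Z_{\rm small}$. The first term collects all $(\Theta',S')$ with $|S'\cap S|\ge\gamma B$. The second collects those with $|S'\cap S|<\gamma B$ and $\langle\Theta,\Theta'\rangle\ge\eta$.

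For $Z_{\rm large}$, integrate out the $x_j^*$ with $j\in P\setminus S$, whose likelihood factors have mean 1. On the event of Lemma B.1, (9) bounds the result by
$$\sum_{T\subseteq S,\ |T|\ge\gamma B}\rho^{|T|}Z_T\le4^B\,e^{-(\varphi-cJ(\beta^2)-o(1))\gamma BL}=e^{-\Omega(BL)}.$$

For $Z_{\rm small}$, integrate out all the $g_j$. This replaces $\mathcal L_{S'}(\Theta')$ by
$$\exp\Big(\lambda^2\sum_{j\in S\cap S'}\langle\Theta y_j,\Theta'y_j\rangle\Big)\le e^{2\gamma\beta^2rd},$$
where the inequality uses Lemma B.1(a) and Cauchy–Schwarz. Under the prior, $\langle\Theta,\Theta'\rangle$ is centered and $r^{-1/2}$-Lipschitz in $U'$. It reaches $\eta$ with probability at most $2e^{-c_0\eta^2rd}$. With $\gamma=c_0\eta^2/(4\beta^2)$, the result is again $e^{-\Omega(BL)}$.

Consequently, a sample $\Theta'$ from the posterior given $\mathcal F$ satisfies
$$\Pr(\langle\Theta,\Theta'\rangle\ge\eta)\le e^{-L^3}.$$

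**Step 2: One more edge does not reveal it.** The vector $y_i$ is independent of $(\Theta,\Theta')$. By the Hanson–Wright inequality,
$$\Pr(\langle\Theta y_i,\Theta'y_i\rangle>2\eta)\le e^{-L^3}+e^{-\Omega(r)}\le2e^{-L^3}.$$
Passing to $\mathcal F^+$ reweights the posterior by $\mathcal L_{\{i\}}(\Theta')/Z'$. The normalizer $Z'$ is again a likelihood ratio, so $\Pr(Z'<e^{-L^2})\le e^{-L^2}$. Integrating $\mathcal L_{\{i\}}(\Theta')$ over $g_i$ gives $e^{\lambda^2\langle\Theta y_i,\Theta'y_i\rangle}$.

Let $\Theta''$ be a posterior sample given $\mathcal F^+$. Each of $|\Theta y_i|$ and $|\Theta''y_i|$ exceeds 2 with probability $e^{-\Omega(r)}$. Since $\lambda^2=O(L)$,
$$\Pr(\langle\Theta y_i,\Theta''y_i\rangle>2\eta)\le e^{-L^2}+e^{-\Omega(r)}+e^{L^2}e^{4\lambda^2}\cdot2e^{-L^3}=m^{-\omega(1)}.$$
Moreover $|\mathbb E[\mu_i\mid\mathcal F^+]|^2=\lambda^2\,\mathbb E[\langle\Theta y_i,\Theta''y_i\rangle\mid\mathcal F^+]$. For the convex function $\Psi(x)=(|x|^2-2\eta\lambda^2)_+$, Jensen's inequality and Cauchy–Schwarz give
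$$\mathbb E\,\Psi\big(\mathbb E[\mu_i\mid\mathcal F^+]\big)=m^{-\omega(1)}.\tag{11}$$

**Step 3: Coupling.** Using an independent Brownian bridge, extend $g=(g_i)_i$ to a standard Brownian motion $(\mathsf B_t)_{t\le1}$ in $\mathbb R^{md}$ with $\mathsf B_1=g$. Let $\mathsf W_t=t\mu+\mathsf B_t$, and let $\mathcal G_t$ be generated by $Y$ and $(\mathsf W_s)_{s\le t}$. The process
$$\mathsf W_t-\int_0^t\mathbb E[\mu\mid\mathcal G_s]\,ds$$
is a continuous $\mathcal G_t$-martingale with quadratic variation $tI$. It is therefore a standard Brownian motion independent of $Y$. This is the innovation theorem [23]. Let $(x_i)_i$ be its value at time 1, so that
$$x_i^*-x_i=\int_0^1\mathbb E[\mu_i\mid\mathcal G_s]\,ds.$$

Each $\mathcal G_s$ is contained in the $\sigma$-field generated by $\mathcal F^+$ and the independent bridge. So Jensen's inequality and (11) give $\mathbb E\,\Psi(x_i^*-x_i)=m^{-\omega(1)}$. W.h.p., then, $|x_i^*-x_i|^2\le2\eta\lambda^2+1$ for every $i$. The coupling does not depend on $\eta$, and $\eta$ was arbitrary. ∎

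We set $z_{u_i}=x_i$, with $x_i=g_i$ when $\beta=0$. The vectors $z_v$ now have exactly the law required in Section 3.

### B.2 Signal and noise

**Lemma B.3 (Score decomposition).** *For each head $k$ there are independent standard Gaussian vectors $(\tilde z_v)_{v\in\mathcal V}$, independent of $A_k$ and the labels, such that w.h.p., simultaneously for all $k,u,v$,*
$$z_u^\top A_kz_v=\tilde z_u^\top A_k\tilde z_v+\sqrt{c\Lambda'L}\;\mathbf 1\{(u,v)\in S_k\}+o(\sqrt L).$$
*Also, w.o.p., $|A_k\tilde z_v|$ and $|A_k^\top\tilde z_v|$ are $1+o(1)$.*

*Proof.* Condition on the labels, and drop the subscript from $A_k,\Gamma_k,Q_k,S_k$. Put $q_i=\Sigma_S^{-1/2}y_i$ for $i\in S$, and $q_i=0$ otherwise. Given $Y$, the matrix $\Gamma=\sum_ig_iq_i^\top$ is standard Gaussian and independent of the residuals $g_i-\Gamma q_i$.

Take an independent copy $\Gamma'$ of $\Gamma$. Put $\tilde z_{u_i}=g_i-\Gamma q_i+\Gamma'q_i$, and put $\tilde z_v=z_v$ for non-sources. These vectors are independent standard Gaussians, independent of $\Gamma$ and all the frames. Note that $\Gamma'=\sum_i\tilde z_{u_i}q_i^\top$.

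By (7) or Lemma A.2(i), together with concentration, w.o.p. $\|Q\|_{(r)}^2=(\Lambda'+o(1))r$ and $\|Q\|=O(1)$. Hence $\|A\|=O(r^{-1/2})$, and Gaussian concentration gives the last claim of the lemma.

Let $z^*$ denote the planted vectors: $z^*_{u_i}=x_i^*$, and $z_v^*=z_v$ for non-sources. If edge $i$ has label $l$, then
$$x_i^*=\tilde z_{u_i}-\Gamma'q_i+\frac{\Gamma}{\sqrt d}\,(\sqrt d\,q_i)+U_lV_l^\top\big(\beta\sqrt{d/B}\;y_i\big).$$
The last term is absent for unlabeled edges. Each of the three *corrections* to $\tilde z_{u_i}$ has the form $Ma$. The matrix $M$ is $I$, $\Gamma/\sqrt d$ or $U_lV_l^\top$, and is independent of $\tilde z$. The vector $a$ is a function of $\tilde z$ that rotates when all the $\tilde z_v$ are rotated together. W.o.p. $\|M\|\le3$ and $|a|=O(d/\sqrt B)$. Since the law of $\tilde z$ is rotation invariant, (8) applies to every term in the expansion of $z_u^{*\top}Az_v^*$.

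**Noise.** Each term has a matrix $N=M^\top AM'$ with $\|N\|_F\le9$ and $|\operatorname{tr}N|\le9\sqrt r$. If the term contains a correction, the error in (8) is $O(L^2\sqrt{d/B})=o(1)$. With two corrections, the trace term is $O(\sqrt r\,d/B)=o(1)$. With one correction, it is $O(\sqrt{L/r}\,|\operatorname{tr}N|)$.

For one correction, $N$ is $AM$ or $M^\top A$. We claim that $\operatorname{tr}N=O(1)$ w.o.p., unless $N=M^\top A$ with $M=\Gamma/\sqrt d$ or $M=U_kV_k^\top$. Replacing $(\Gamma,U_k)$ by $(O\Gamma,OU_k)$ for a uniform rotation $O$ preserves their law and replaces $A$ by $OA$. Each trace in the claim becomes $\operatorname{tr}(OAM)$, $\operatorname{tr}(OAM^\top)$ or $\operatorname{tr}(OAOM)$. These functions of the rotation have bounded Lipschitz constants, and their means are $0$ or $\langle A,M\rangle/d$. Concentration on $SO(d)$ proves the claim.

**Signal.** The two exceptional terms occur only when $u=u_i$ with $i\in S$. W.o.p. $|q_i-y_i/\sqrt B|=o(\sqrt{d/B})$, so their sum is
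$$\sqrt{d/B}\;\frac{\langle y_i,\tilde z_v\rangle}{d}\,\langle Q,A\rangle+o(\sqrt L).$$
Here $\langle Q,A\rangle=\|Q\|_{(r)}$ and $\langle y_i,\tilde z_v\rangle/d=\mathbf 1\{v=v_i\}+o(1)$. This gives the stated formula with $z^*$ in place of $z$, w.o.p., and hence for all $k,u,v$ at once.

**Passing from $z^*$ to $z$.** Apply (8) with $N=M^\top A^\top AM$ and with $N=M^\top AA^\top M$. Every correction then has $|AMa|^2,|A^\top Ma|^2=O(L^2d/B)=o(1)$. So $|Az_v^*|,|A^\top z_v^*|\le2$ for all $v$. By Lemma B.2, replacing $z^*$ with $z$ changes every score by $o(\sqrt L)$. ∎

### B.3 Repair and separation

By (10), choose constants $s,\eta>0$ with $s^2>2(1+\theta)$ and $s+2\eta<\sqrt{c\Lambda'}$. Share the unlabeled edges of each group evenly among its heads. Head $k$ *owns* $S_k$ together with its share, which has at most $3B/L^4$ edges.

Fix $k$, and write $\tilde s_{uv}=\tilde z_u^\top A_k\tilde z_v$. The *bad* pairs of head $k$ are:

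1. pairs it does not own with $\tilde s_{uv}>s\sqrt L$;
2. edges of $S_k$ with $\tilde s_{uv}<-\eta\sqrt L$;
3. its unlabeled edges.

**The bad pairs are sparse.** Given $A_k$ and a $\tilde z_u$ with $|A_k^\top\tilde z_u|=1+o(1)$, the scores $\tilde s_{uv}$ with $v\ne u$ are independent centered Gaussians of variance $1+o(1)$. The same holds for columns. Each score exceeds $s\sqrt L$ with probability at most $p=(mh)^{-1}m^{-\Omega(1)}$.

This tail bound also holds for $u=v$. The law of $A_k$ is invariant under left rotations, so $A_k\tilde z_u$ has a uniform direction given $\tilde z_u$. Hence w.h.p. no head has a bad diagonal pair, and all scores are $O(\sqrt L)$ in absolute value.

A given row or column has $L/3$ off-diagonal pairs of type 1 with probability at most $(|\mathcal V|p)^{L/3}+m^{-\omega(1)}$. So w.h.p., for every head, each item lies in at most $L$ bad pairs.

If a head then had more than $B/(2L^3)$ pairs of type 1, it would have $N=\lceil B/(4L^4)\rceil$ vertex-disjoint ones. Such pairs are independent given $A_k$, so this has probability at most $(e|\mathcal V|^2p/N)^N+m^{-\omega(1)}=m^{-\omega(1)}$. The number of pairs of type 2 is conditionally binomial with success probability $m^{-\Omega(1)}$, so it is at most $B/L^4$ w.o.p. Altogether, w.h.p. every head has at most $B/L^3$ bad pairs.

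**Correction.** For each bad pair choose $c_{uv}=O(\sqrt L)$ so that $z_u^\top A_kz_v+c_{uv}$ equals $(s+\eta)\sqrt L$ if head $k$ owns the pair, and $0$ otherwise. Put $c_{uv}=0$ for all other pairs.

Let $z_v'\in\mathbb R^{d_1}$ and $z_v''\in\mathbb R^{r_1}$ be the reserved coordinates, which are independent of everything so far. Add to head $k$ the bilinear form
$$(a,b)\mapsto z_a'^\top\Big(\frac1{d_1r_1}\sum_{u,v}c_{uv}\,z_u'z_v''^\top\Big)z_b''=\sum_ue_u\frac{\langle z_a',z_u'\rangle}{d_1},\qquad e_u=\sum_vc_{uv}\frac{\langle z_v'',z_b''\rangle}{r_1}.$$
It has rank at most $r_1$, so it fits in the reserved width.

W.h.p. $\langle z_v'',z_b''\rangle/r_1=\mathbf 1\{v=b\}+O(\sqrt{L/r})$ for all $v,b$. If $u$ lies in $n_u\le L$ bad pairs, then $e_u=c_{ub}+O(n_uL/\sqrt r)$. Therefore
$$\sum_ue_u^2=O(L^2+B/r)=o(d).$$
The term $u=a$ of the added score is $c_{ab}+o(\sqrt L)$. Given $z''$ and $z_a'$, the other terms sum to a centered Gaussian of variance $o(1)$. A union bound over the $O(m^2h)$ triples $(a,b,k)$ shows that w.h.p. every added score equals $c_{ab}+o(\sqrt L)$.

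**Separation.** By Lemma B.3, each corrected head scores at least $(s+\eta-o(1))\sqrt L$ on the edges it owns, and at most $(s+o(1))\sqrt L$ on every other ordered pair. Normalizing the embeddings divides each score by $(1+o(1))\,d_{\text{model}}$, uniformly w.h.p. So with
$$\tau=(s+\eta/2)\,\sqrt L\,/\,d_{\text{model}},$$
each head accepts exactly the edges it owns. Every edge is owned by a head of its own group, which proves Theorem 4.1. ∎
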